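\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pref}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Last-Iterate Convergence of Iterative Nash Policy Optimization:\\ A Short Proof via the AM--GM Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

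\begin{document}
\maketitle

\begin{abstract}
Iterative Nash policy optimization (INPO) aligns a language model with general preferences by running online mirror descent against itself in a KL-regularized game. Its main guarantee is that the last iterate approaches the Nash policy at rate $\Ocal(1/T)$ in KL divergence. In this paper, we give a short proof of that theorem. The key idea is that each update is a geometric mixture of the current policy and the Nash policy, tilted by a function that has mean zero under both. The error in the one-step recursion is then exactly the logarithm of a normalizing constant, which the AM--GM inequality and Hoeffding's lemma bound in one line. Unlike earlier proofs of the rate, ours needs neither a mirror descent inequality nor a bound on log density ratios. It recovers the full theorem with smaller constants, and Pinsker's inequality then improves the rate to $\Ocal(1/T^2)$ for the same step sizes.
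\end{abstract}

\section{Introduction}
Large language models are commonly aligned by reinforcement learning from human feedback \citep{christiano2017,ouyang2022}. The usual pipeline summarizes pairwise comparisons by a scalar reward, which cannot express cyclic preferences. \citet{munos2023} avoid the reward by treating alignment as a symmetric two-player game with KL regularization, whose Nash policy is the target of learning.

\citet{zhang2024} propose INPO for this game. At the population level, each of its iterations is one step of online mirror descent (OMD) in self-play. Their main result, Theorem~4 of that paper, gives a one-step recursion for the KL divergence to the Nash policy and deduces last-iterate convergence at rate $\Ocal(1/T)$. The proof has three parts. It imports a one-step inequality for mirror descent with a strongly convex potential. It rearranges the first-order term until the Nash inequality applies. Finally, it bounds the regularized gradient, which contains $\log(\pi_t/\piref)$, by assuming that this log ratio is bounded. \citet{zhang2026} follow the same route and replace the assumption by a separate induction. We show that all three parts can be avoided.

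\paragraph{Contributions.}
We eliminate the reference policy from the update, using the fixed-point equation of the Nash policy $\pi^*$. With regularization $\tau$ and learning rate $1/\eta$, this gives the identity
\[
\KL(\pi^*\Vert\pi_{t+1})=\Big(1-\frac{\tau}{\eta}\Big)\KL(\pi^*\Vert\pi_t)+\log Z,
\]
where $Z$ is a normalizing constant. For $\eta\ge\tau$, the AM--GM inequality bounds $Z$ by the moment generating function of a bounded, centered random variable, and Hoeffding's lemma gives $\log Z\le 1/(2\eta^2)$. The rate follows by telescoping. The original recursion also allows $\eta<\tau$, a range that the rate never uses. We cover it by a second short estimate of the same $Z$.

Our bound on $\log Z$ vanishes as $\pi_t$ approaches $\pi^*$, so it also yields an $\Ocal(1/T^2)$ rate and, for constant step sizes, the known linear rate. For completeness, we include direct proofs of the other two guarantees of INPO, on the averaged policy and on the population loss. The main proof does not depend on them.

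\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
Following \citet{zhang2024}, we fix a prompt and suppress it. Let $\Ycal$ be the finite support of the reference policy $\piref$, and let $\Pi$ be the set of distributions with support $\Ycal$. Products, powers and logarithms of functions on $\Ycal$ are taken pointwise. We write $\E_\pi f=\inner{\pi,f}=\sum_y\pi(y)f(y)$ and $\osc(f)=\max f-\min f$.

\paragraph{General Preferences.}
The preference probabilities satisfy $\Pref(y\succ y')+\Pref(y'\succ y)=1$. Thus the matrix $A(y,y')=\Pref(y\succ y')-\frac12$ is skew-symmetric, with entries in $[-\frac12,\frac12]$. In particular, for all $\pi,\pi'\in\Pi$,
\begin{equation}\label{eq:skew}
\inner{\pi,A\pi'}=-\inner{\pi',A\pi},\qquad \inner{\pi,A\pi}=0,\qquad \osc(A\pi)\le 1.
\end{equation}
For $\tau>0$, the game objective is
\[
J(\pi,\pi')=\tfrac12+\inner{\pi,A\pi'}-\tau\KL(\pi\Vert\piref)+\tau\KL(\pi'\Vert\piref).
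\]

\paragraph{Nash Policy and Duality Gap.}
The game has a unique Nash equilibrium $(\pi^*,\pi^*)$ \citep[Proposition~1]{munos2023}. We use only that $\pi^*$ maximizes $J(\cdot,\pi^*)$. Up to an additive constant, $J(\pi,\pi^*)$ equals $-\tau\KL(\pi\Vert b)$, where $b\propto\piref\,e^{A\pi^*/\tau}$. Hence $\pi^*=b$, which we write as
\begin{equation}\label{eq:nash}
\piref\propto\pi^*e^{-A\pi^*/\tau}.
\end{equation}
The duality gap of a policy is $\mathrm{DualGap}(\pi)=\sup_{\pi'\in\Pi}J(\pi',\pi)-\inf_{\pi'\in\Pi}J(\pi,\pi')$.

\paragraph{Hoeffding's Lemma.}
We use the following textbook inequality.
\begin{lemma}[\citealp{hoeffding1963}]\label{lem:hoeffding}
For every $\mu\in\Pi$ and $f:\Ycal\to\mathbb{R}$, we have $\log\E_\mu e^{f}\le\E_\mu f+\osc(f)^2/8$.
\end{lemma}
\noindent It is Taylor's formula for $s\mapsto\log\E_\mu e^{sf}$. The second derivative of this function is a variance of $f$, and so is at most $\osc(f)^2/4$.

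\section{Analysis}\label{sec:analysis}
In this section, we recall the update and state our results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Last-Iterate Convergence of Online Mirror Descent}
The algorithm starts from $\pi_1=\piref$. Its loss at iteration $t$ is $\ell_t(\pi)=-\frac12-\inner{\pi,A\pi_t}+\tau\KL(\pi\Vert\piref)$. Given $\eta>0$, which may depend on $t$, the next policy minimizes $\inner{\nabla\ell_t(\pi_t),\pi}+\eta\KL(\pi\Vert\pi_t)$. In closed form,
\begin{equation}\label{eq:update}
\pi_{t+1}\propto\pi_t\,e^{-\nabla\ell_t(\pi_t)/\eta}\propto\pi_t^{1-\alpha}\,\piref^{\alpha}\,e^{A\pi_t/\eta},\qquad\alpha:=\tau/\eta.
\end{equation}
\citet{zhang2024} impose the following condition throughout. We invoke it only where stated.

\begin{assumption}[Bounded Log Density Ratio]\label{assum}
The iterates under consideration satisfy $|\log(\pi_t/\piref)|\le B$ on $\Ycal$. We set $C=\max(B\tau,1)$.
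\end{assumption}

\begin{theorem}[Last-Iterate Convergence]\label{thm:main}
Let $K_t=\KL(\pi^*\Vert\pi_t)$.
\begin{enumerate}
\item[(a)] If $\eta\ge\tau$ at iteration $t$, then
\[
K_{t+1}\le\Big(1-\frac{\tau}{\eta}\Big)K_t+\frac{\|\pi_t-\pi^*\|_1^2}{8\eta^2}\le\Big(1-\frac{\tau}{\eta}\Big)K_t+\frac{1}{2\eta^2}.
\]
\item[(b)] If $\eta<\tau$ at iteration $t$ and Assumption~\ref{assum} holds, then
\[
K_{t+1}\le\Big(1-\frac{\tau}{\eta}\Big)K_t+\frac{9C^2}{8\eta^2}.
\]
\item[(c)] If $\eta_t=\tau(t+2)/2$ for all $t$, then for every $T\ge1$,
\[
K_T\le\frac{2}{\tau^2(T+1)}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}. Under Assumption~\ref{assum}, Theorem~4 of \citet{zhang2024} asserts the recursion with error term $8C^2/\eta^2$, and the bound $K_T\le 32C^2/(\tau^2(T+1))$ for the schedule in (c). Since $C\ge1$, Theorem~\ref{thm:main} implies both assertions.

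Part (a) has an error term that Pinsker's inequality can absorb into $K_t$. This gives faster rates, again without Assumption~\ref{assum} (see Appendix~\ref{app:fast}).

\begin{corollary}[Faster Rates]\label{cor:fast}
For $\eta_t=\tau(t+2)/2$ and every $T\ge1$,
\[
K_T\le\frac{2e\lceil\tau^{-2}\rceil}{\tau^2\,T(T+1)}.
\]
For a constant $\eta\ge\max(\tau,\frac{1}{2\tau})$, we have $K_T\le\frac{1}{8\tau^2}\big(1-\frac{\tau}{2\eta}\big)^{T-1}$.
\end{corollary}

\subsection{Uniform Mixture Policy and Population Loss}
We next record the two remaining guarantees of \citet{zhang2024}. The first is their Theorem~3. Our proof, in Appendix~\ref{app:gap}, is the classical exponential weights argument, and we claim no novelty for it.

\begin{theorem}[Duality Gap of the Uniform Mixture]\label{thm:gap}
Suppose that $|\Ycal|\ge2$ and Assumption~\ref{assum} holds. Let $D=\sup_{\pi\in\Pi}\KL(\pi\Vert\piref)$ and $\eta=C\sqrt{T/D}$. Then $\bar\pi=\frac1T\sum_{t=1}^T\pi_t$ satisfies $\mathrm{DualGap}(\bar\pi)\le\frac{17}{4}C\sqrt{D/T}$.
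\end{theorem}

The second links Eq.~\eqref{eq:update} to the loss that INPO minimizes. Draw $y,y'$ independently from $\pi_t$. Set $(y_w,y_l)=(y,y')$ with probability $\Pref(y\succ y')$, and $(y_w,y_l)=(y',y)$ otherwise. With $\phi=\log\pi-\alpha\log\piref-(1-\alpha)\log\pi_t$, the population loss is
\[
\mathcal{L}_t(\pi)=\E\Big[\Big(\phi(y_w)-\phi(y_l)-\frac{1}{2\eta}\Big)^2\Big].
\]
The next statement combines their Lemma~5 and Proposition~6, and is proved in Appendix~\ref{app:loss}.

\begin{proposition}[Population Loss]\label{prop:loss}
Up to a constant independent of $\pi$, the loss $\mathcal{L}_t(\pi)$ equals $2\Var_{\pi_t}\big(\log(\pi/\pi_{t+1})\big)$. Hence $\pi_{t+1}$ is its unique minimizer in $\Pi$.
\end{proposition}

\subsection{Discussion}
A mirror descent analysis expands the update around $\pi_t$. The regularizer then becomes part of the gradient, and its size has to be controlled. We keep the regularizer inside the geometric mixture $\pi_t^{1-\alpha}(\pi^*)^\alpha$ and pass to the arithmetic mixture. This removes all log ratios. It costs nothing at first order, because the remaining tilt is centered under every arithmetic mixture of $\pi_t$ and $\pi^*$.

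Part (b) is included only to match the generality of the original statement, and its estimate is essentially the classical one. The schedule in (c) has $\eta_t\ge3\tau/2$, and the experiments of \citet{zhang2024} use $\eta=3\tau$. Some boundedness condition is necessary in (b). Take two responses with $\Pref(y_1\succ y_2)\ne\frac12$. Each step multiplies the difference between the log odds of $\pi_t$ and $\pi^*$ by $1-\alpha$. For $\eta<\tau/2$ we get $K_t\to\infty$, and the recursion cannot hold with any fixed error term.

\section{Related Work}
\paragraph{Last-Iterate Rates under General Preferences.}
The form of the recursion and the schedule in Theorem~\ref{thm:main} come from the analysis of Nash-MD by \citet{munos2023}. That algorithm plays against a geometric mixture of $\pi_t$ and $\piref$, and its analysis also expands the KL divergence to a geometric mixture. Their Lemma~2 is the mirror descent inequality that \citet{zhang2024} use. \citet[Lemmas~5 and~7]{zhang2026} prove an $\Ocal(1/T)$ rate in general regularized zero-sum games, after showing that the log ratios stay bounded when $\eta\ge\tau$. It was therefore known that Assumption~\ref{assum} can be verified in this range. Our proof has no need to verify it.

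\paragraph{Linear Convergence in Regularized Games.}
For $\eta>\tau$, Eq.~\eqref{eq:update} is the magnetic mirror descent of \citet{sokota2023} with step size $1/(\eta-\tau)$. Their analysis, through variational inequalities and relative strong convexity, gives contraction by the factor $1-\tau/\eta$ when $\eta\ge\tau+1/(4\tau)$. That factor is better than the one in Corollary~\ref{cor:fast}. For small $\tau$, however, the condition excludes roughly the first $1/(2\tau^2)$ steps of the schedule in Theorem~\ref{thm:main}. Applied to the later steps, their contraction also leads to $\Ocal(1/T^2)$ decay. Constant-step contraction for the same update appears in \citet{liu2024} and \citet{nan2026}, and \citet{koriyama2026} treat a variant with a best-responding opponent. Our contribution is thus the proof, and not the existence of fast rates.

\paragraph{Sources of the Technique.}
Substituting the equilibrium equation into the update and cancelling by skew-symmetry is a step in the analysis of extragradient methods by \citet{cen2021}. Bounding a normalizing constant by Hoeffding's lemma is standard for exponential weights \citep{cesabianchi2006}. The proof of Theorem~\ref{thm:gap} follows \citet{freund1999}, and losses of the type in Proposition~\ref{prop:loss} originate with \citet{azar2024}. The step that we have not found in earlier work is the passage, by AM--GM, to the arithmetic mixture of the iterate and the equilibrium.

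\section{Conclusion and Future Work}
We derived the last-iterate theorem for INPO from one identity and a bound on its normalizing constant. Like the original theorem, our results concern exact population updates. It would be useful to know whether the same identity simplifies the analysis when each update is fitted to finitely many comparisons.

\appendix
\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Eq.~\eqref{eq:skew}, the function $A(\pi_t-\pi^*)$ has the same mean, $\inner{\pi^*,A\pi_t}$, under $\pi_t$ and under $\pi^*$. Subtract this mean and call the result $g$. Since the entries of $A$ lie in $[-\frac12,\frac12]$,
\[
\E_{\pi_t}g=\E_{\pi^*}g=0,\qquad\osc(g)\le\|\pi_t-\pi^*\|_1\le2.
\]
Substituting Eq.~\eqref{eq:nash} into Eq.~\eqref{eq:update} gives
\[
\pi_{t+1}=\frac1Z\,\pi_t^{1-\alpha}(\pi^*)^{\alpha}e^{g/\eta},
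\]
where $Z$ is the normalizing constant. Take logarithms and average under $\pi^*$ to obtain
\begin{equation}\label{eq:identity}
K_{t+1}=(1-\alpha)K_t+\log Z.
\end{equation}

\emph{(a)} Here $\alpha\le1$, so AM--GM gives $\pi_t^{1-\alpha}(\pi^*)^\alpha\le\mu:=(1-\alpha)\pi_t+\alpha\pi^*$. As $\E_\mu g=0$, Lemma~\ref{lem:hoeffding} yields
\[
\log Z\le\log\E_\mu e^{g/\eta}\le\frac{\|\pi_t-\pi^*\|_1^2}{8\eta^2}\le\frac{1}{2\eta^2}.
\]

\emph{(b)} Write $Z=\E_{\pi_t}e^{f}$ with $f=g/\eta+\alpha\log(\pi^*/\pi_t)$, and note that $\E_{\pi_t}f=-\alpha\KL(\pi_t\Vert\pi^*)\le0$. By Eq.~\eqref{eq:nash}, $\eta f$ equals $A\pi_t-\tau\log(\pi_t/\piref)$ up to a constant. Thus $\osc(\eta f)\le1+2\tau B\le3C$, and Lemma~\ref{lem:hoeffding} gives $\log Z\le9C^2/(8\eta^2)$.

\emph{(c)} By Eq.~\eqref{eq:nash}, Eq.~\eqref{eq:skew} and Lemma~\ref{lem:hoeffding},
\begin{equation}\label{eq:init}
K_1=\log\E_{\pi^*}e^{-A\pi^*/\tau}\le\frac{1}{8\tau^2}.
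\end{equation}
For $\eta_t=\tau(t+2)/2$, part (a) reads $K_{t+1}\le\frac{t}{t+2}K_t+\frac{2}{\tau^2(t+2)^2}$. Therefore
\[
(t+1)(t+2)K_{t+1}\le t(t+1)K_t+\frac{2}{\tau^2}.
\]
Summing over $1\le t<T$ and using Eq.~\eqref{eq:init} gives $T(T+1)K_T\le2T/\tau^2$.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:fast}}\label{app:fast}
\begin{proof}
Pinsker's inequality states that $\|\pi_t-\pi^*\|_1^2\le2K_t$. For $\eta\ge\tau$, Theorem~\ref{thm:main}(a) then gives
\begin{equation}\label{eq:contract}
K_{t+1}\le\Big(1-\frac{\tau}{\eta}+\frac{1}{4\eta^2}\Big)K_t.
\end{equation}
If also $\eta\ge1/(2\tau)$, the factor is at most $1-\tau/(2\eta)$. Together with Eq.~\eqref{eq:init}, this proves the second claim.

For the first claim, let $a_t=t(t+1)K_t$ and $n=\lceil\tau^{-2}\rceil$. Theorem~\ref{thm:main}(c) gives $a_t\le2n/\tau^2$ for $t\le n$. Eq.~\eqref{eq:contract} with $\eta=\eta_t$ gives $a_{t+1}\le\big(1+\frac{1}{\tau^2t(t+2)}\big)a_t$. Since $\sum_{t\ge n}\frac{1}{t(t+2)}\le\frac1n\le\tau^2$, we get $a_T\le e\,a_n\le2en/\tau^2$ for $T\ge n$.
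\end{proof}

\subsection{Proof for Theorem~\ref{thm:gap}}\label{app:gap}
\begin{proof}
Let $r_t=A\pi_t-\tau\log(\pi_t/\piref)$, so that $\pi_{t+1}\propto\pi_te^{r_t/\eta}$ and $\osc(r_t)\le3C$. For any $\pi\in\Pi$, Lemma~\ref{lem:hoeffding} gives
\[
\KL(\pi\Vert\pi_{t+1})-\KL(\pi\Vert\pi_t)=\log\E_{\pi_t}e^{r_t/\eta}-\frac{\inner{\pi,r_t}}{\eta}\le\frac{9C^2}{8\eta^2}-\frac{\inner{\pi-\pi_t,r_t}}{\eta}.
\]
Moreover, $\inner{\pi-\pi_t,r_t}=J(\pi,\pi_t)-\frac12+\tau\KL(\pi\Vert\pi_t)\ge J(\pi,\pi_t)-\frac12$. Summing over $t$ and using the convexity of $J(\pi,\cdot)$, we obtain
\[
J(\pi,\bar\pi)-\frac12\le\frac{\eta D}{T}+\frac{9C^2}{8\eta}=\frac{17}{8}C\sqrt{\frac DT}.
\]
Finally, $J(\pi,\pi')+J(\pi',\pi)=1$ implies $\mathrm{DualGap}(\bar\pi)=2\sup_{\pi\in\Pi}\big(J(\pi,\bar\pi)-\frac12\big)$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:loss}}\label{app:loss}
\begin{proof}
Let $\Delta=\phi(y_w)-\phi(y_l)$. Then $\E\Delta^2=2\Var_{\pi_t}(\phi)$. By skew-symmetry and $\E_{\pi_t}[A\pi_t]=0$,
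\[
\E\Delta=\E\big[2A(y,y')(\phi(y)-\phi(y'))\big]=4\Cov_{\pi_t}(\phi,A\pi_t).
\]
Hence $\mathcal{L}_t(\pi)=\E\Delta^2-\E\Delta/\eta+1/(4\eta^2)$ equals $2\Var_{\pi_t}(\phi-A\pi_t/\eta)$ plus a constant independent of $\pi$. By Eq.~\eqref{eq:update}, $\phi-A\pi_t/\eta$ differs from $\log(\pi/\pi_{t+1})$ by a constant. Since $\pi_t$ has full support, the variance vanishes exactly when $\pi=\pi_{t+1}$.
\end{proof}

\end{document}
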